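# Decision Theoretic Planning Is Quasi-Polynomial in the Size of the Best Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large Markov decision process (MDP) can be solved approximately once a small abstraction of it is known, but finding a small abstraction is NP-hard. We show that, for probabilistic STRIPS problems, it is enough that one exists. Suppose that actions have a bounded number of outcomes, and that some nonuniform, inexact abstraction with $K$ discriminants has error at most $\varepsilon$. Our planner is given only the problem description. It runs in time quasi-polynomial in the length of the description, $K$, $1/\varepsilon$ and the effective horizon $H$. It returns a policy with a certified loss of $O(\varepsilon H^2\log^2 m)$ at every state, where $m$ is the number of actions. The abstraction may have any depth and may mention every atom. If it is lossless, a second algorithm finds an optimal policy in polynomial time. We also show that no such results hold for simulators or, under a standard complexity assumption, for general two-stage Bayes nets.

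**Keywords:** Planning, decision theory, abstraction, approximation, decision trees, model minimization, Markov decision processes

## 1 Introduction

A decision-theoretic planning problem described with $n$ atoms is an MDP with $2^n$ states. Under standard complexity assumptions, its good policies need not even have short descriptions [1]. The hope behind *abstraction* is that most distinctions between states matter little in the problems one meets, and that the cost of planning should depend only on those that do.

Dearden and Boutilier [8] realized this hope for one kind of abstraction. They delete atoms from a probabilistic STRIPS description, solve the smaller MDP, and bound the loss. They also identify two obstacles. First, judging whether a weak influence can be ignored seems to require the value function that one is trying to compute. Second, an atom may matter in one context and not in another, so deleting it everywhere is too crude. They call for tractable methods that are at once dynamic, nonuniform and approximate.

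Many methods followed. Structured dynamic programming represents value functions by trees or decision diagrams [5, 17], and prunes them when they grow [4, 22]. Its error can be monitored, but its running time depends on the intermediate structures that it happens to build. Model minimization [7, 13] constructs the abstraction itself. Dean, Givan and Leach [7] showed that finding a smallest approximate one is NP-hard, and concluded that their methods are necessarily heuristic. Approximate linear programming [15] requires the user to supply a basis, and sparse sampling [19] is exponential in the horizon. To our knowledge, the basic question has remained open: *if a problem has a small, accurate, nonuniform abstraction, is it easy to solve?*

We answer this question for the representation of [8]. Let the description have length $N$, with $m$ actions, at most $b$ outcomes per action in any state, and effective horizon $H$. Suppose that some abstraction given by a decision tree with $K$ leaves has error at most $\varepsilon$, as measured by the bound of [8]. Then a policy with loss $O(\varepsilon H^2\log^2 m)$ can be computed in time

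$$(NH/\varepsilon)^{O(b\log K+\log(H\log m))}.$$

For an abstraction given by an arbitrary set of discriminants, $\log K$ becomes $\log^2K$. Three features of this result should be noted:

(a) the planner is told nothing about the abstraction;

(b) the factor multiplying $\varepsilon$ is independent of $n$ and $K$; and

(c) the loss bound that the planner reports is always correct, whether or not a good abstraction exists.

The price of not knowing the abstraction is thus a quasi-polynomial running time and a factor $O(H^2\log^2m)$ in the loss. By comparison, enumerating states, abstractions or lookahead trees is exponential in $n$, $K$ or $H$, respectively.

It is worth seeing why the obvious approach fails. Suppose that we run value iteration and refit a small tree after each backup. If the current error is $e$, we can only be sure of finding a small tree within about $e+\varepsilon$ of the backed-up function. The bound on the error then nearly doubles at each step.

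In Section 2 we describe the representation and the abstractions with which we compete. In Section 3 we show how to stop the doubling. When the maximum over actions is smoothed, a rough value function can be turned, by nested simulation, into a much more accurate estimate at any single state. In Section 4 we combine these estimates with an online tree learner. The STRIPS description is used to locate a violated Bellman equation, and simulation decides which value in that equation is wrong. The smoothing is then reduced slightly and the process repeats. Section 5 gives the polynomial-time algorithm for lossless abstractions, Section 6 gives lower bounds, and Section 7 concludes.

## 2 Markov Decision Processes and their Abstractions

### 2.1 Representation

The state space is $\mathcal S=\{0,1\}^n$. A *term* is a consistent conjunction of literals, identified with the set of states satisfying it. A *discriminant set* is a set of terms that partitions $\mathcal S$. An *effect* $E$ is a consistent set of literals, and $E(s)$ is the state obtained from $s$ by making them true.

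As in [8], an action $a\in\mathcal A$ has a discriminant set, and each discriminant has a list of at most $b$ effects $E_j$ with probabilities $p_j$. We write

$$P_af(s)=\sum_j p_j f(E_j(s)),$$

using the list of the discriminant that contains $s$. An action with several independent *aspects* [8] is first expanded into this form, at polynomial cost if the number of aspects is bounded. The reward $R:\mathcal S\to[0,1]$ is given by a discriminant set with one value per term. The discount factor is $\beta\in(0,1)$, and $H=1/(1-\beta)$. All numbers are rational, and $N$ is the length of the description. By duplicating actions, we assume that $m=|\mathcal A|=2^\ell$ with $\ell\ge1$.

Let $\|\cdot\|$ be the maximum norm, and put $Q_a[V]=R+\beta P_aV$. The optimal value function $V^*$ is the fixed point of $TV=\max_aQ_a[V]$. A policy is *greedy* for $V$ if it attains this maximum. The *loss* of a policy $\pi$ with value function $V_\pi$ is $\|V^*-V_\pi\|$.

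### 2.2 Nonuniform, Inexact Abstractions

**Definition 2.1** An *abstraction of size $K$* consists of a discriminant set with $K$ terms, a grouping of these terms into clusters, and an MDP on the clusters with actions $\mathcal A$ and rewards $\widetilde R\in[0,1]$. It has *span* $\delta$ and *transition error* $\rho$ if, for every cluster $\tilde s$, state $s\in\tilde s$ and action $a$,

$$|R(s)-\widetilde R(\tilde s)|\le\frac\delta2,\qquad \sum_{\tilde t}\Big|\Pr(\tilde t\mid a,\tilde s)-\sum_{t\in\tilde t}\Pr(t\mid a,s)\Big|\le\rho .$$

Its *error* is

$$\gamma=\frac{\delta+\beta\rho H}{2(1-\beta)}.$$

It is *lossless* if $\gamma=0$. It is a *tree abstraction* if its terms are the leaves of a decision tree.

The quantity $\gamma$ is the bound of [8, Theorem 5.2] with $\Delta=\rho H$. An agent that is handed the abstraction can achieve loss at most $2\gamma$. Deleting atoms is the special case of a complete tree on the atoms that remain.

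We measure trees by the rank of Ehrenfeucht and Haussler [9], in the following form.

**Definition 2.2** A *tree of rank $0$* is a real constant. A *tree of rank at most $r$* is a list $(\lambda_1,W_1),\dots,(\lambda_j,W_j)$ with $j\le n+1$. Here $\lambda_1,\dots,\lambda_{j-1}$ are distinct literals, $\lambda_j$ is *true*, and each $W_i$ has rank at most $r-1$. Its value at $s$ is $W_i(s)$ for the first $i$ such that $s\models\lambda_i$.

Such a tree has at most $(n+1)^r$ leaves, and its nonempty leaves form a discriminant set. The next lemma uses the counting arguments of [9].

**Lemma 2.1** *Let $f$ be constant on each term of a discriminant set with $K\ge2$ terms. Then $f$ has rank at most $\lceil\log_2^2K\rceil$. If the terms are the leaves of a decision tree, $f$ has rank at most $\lfloor\log_2K\rfloor$.*

**Proof** Given a decision tree without redundant tests, walk from the root, always entering the larger subtree. Each subtree passed over has at most $K/2$ leaves. These subtrees and the final leaf form the list, and the second claim follows by induction.

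For the first claim let $w=\log_2K$. We show by induction on $r$ that, if a term $c$ meets $j$ of the $K$ terms and $(j-1)(1-1/w)^r<1$, then $f$ has rank at most $r$ on $c$. This is clear if $j=1$, which covers $r=0$.

If $j\ge2$, the largest of the $j$ pieces of $c$ is defined by adding at most $w$ literals to $c$. Every other piece contradicts one of these literals, so some literal $\lambda$ among them is contradicted by at least $(j-1)/w$ pieces. By induction, $f$ has rank at most $r-1$ on $c\wedge\lambda$. Make this the first entry of the list, and repeat on $c\wedge\neg\lambda$, which meets at most $j$ terms. After at most $n$ steps a single piece remains.

Finally, $(K-1)(1-1/w)^r<1$ when $r\ge w^2$. ■

## 3 Smoothed Value Functions

### 3.1 Smoothing and Abstraction

For a *temperature* $\tau>0$ and a vector $u$ indexed by a set $I$, let

$$\operatorname{smax}_\tau(u)=\tau\ln\Big(\frac1{|I|}\sum_{a\in I}e^{u_a/\tau}\Big).$$

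This function is monotone and commutes with adding a constant, so it is 1-Lipschitz in the maximum norm. It equals the maximum, over distributions $p$, of $p\cdot u-\tau\,\mathrm{KL}(p\,\|\,\text{uniform})$. The divergence lies in $[0,\ln|I|]$, so

$$0\le\max u-\operatorname{smax}_\tau(u)\le\tau\ln|I|,\qquad |\operatorname{smax}_\tau(u)-\operatorname{smax}_{\tau'}(u)|\le|\tau-\tau'|\ln|I|.\tag{1}$$

The operator $T_\tau V=\operatorname{smax}_\tau\big((Q_a[V])_{a\in\mathcal A}\big)$ is a $\beta$-contraction. Its fixed point $V^\tau$ satisfies $0\le V^\tau\le V^*\le H$.

Place the actions at the leaves of a complete binary tree of depth $\ell$, and call the set of actions below a node a *group*. For each of the $2m-1$ groups $I$, define

$$F_I^\tau=\operatorname{smax}_\tau\big((Q_a[V^\tau])_{a\in I}\big).$$

Then $F^\tau_{\mathcal A}=V^\tau$. Writing $I',I''$ for the two halves of $I$, we have the *local equations*

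$$F^\tau_{\{a\}}=R+\beta P_aF^\tau_{\mathcal A},\qquad F^\tau_I=\operatorname{smax}_\tau(F^\tau_{I'},F^\tau_{I''}).\tag{2}$$

At a given state, each of these equations relates at most $\max(3,b+1)$ values, however many actions there are.

**Definition 3.1** A problem is *$(r,\varepsilon)$-compressible* if, for every $\tau>0$ and every group $I$, some tree $W$ of rank at most $r$ satisfies $\|F_I^\tau-W\|\le\varepsilon$.

The tree may change with $\tau$ and $I$. Compressibility is the only consequence of an abstraction that our planner uses.

**Proposition 3.1** *A problem with an abstraction of size $K\ge 2$ and error $\gamma\le\varepsilon$ is $(\lceil\log_2^2K\rceil,\varepsilon)$-compressible. If the abstraction is a tree abstraction, the problem is $(\lfloor\log_2K\rfloor,\varepsilon)$-compressible.*

**Proof** Let $\widetilde V$ and $\widetilde F_I$ be the functions $V^\tau$ and $F_I^\tau$ of the abstract MDP, viewed as functions on $\mathcal S$. The errors in the transition probabilities sum to zero, and $|\widetilde V-H/2|\le H/2$. Hence

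$$\|Q_a[\widetilde V]-\widetilde F_{\{a\}}\|\le\delta/2+\beta\rho H/2=\gamma/H .$$

It follows that $\|T_\tau\widetilde V-\widetilde V\|\le\gamma/H$, and so $\|V^\tau-\widetilde V\|\le\gamma$. Therefore $\|F^\tau_{\{a\}}-\widetilde F_{\{a\}}\|\le\beta\gamma+\gamma/H=\gamma$. The Lipschitz property extends this bound to every group. Now apply Lemma 2.1 to $\widetilde F_I$. ■

**Proposition 3.2** *If $\|T_\tau U-U\|\le\eta$ and $\pi$ is greedy for $U$, then*

$$U-H\eta\le V_\pi\le V^*\le U+H(\eta+\tau\ln m).$$

**Proof** By (1), $U-\eta\le TU\le U+\eta+\tau\ln m$. The backup operator of $\pi$ agrees with $T$ at $U$. Iterate that operator on the left inequality, and iterate $T$ on the right one. ■

### 3.2 Improving a Value Function Locally

Fix $\tau$ and a function $U$. We show that if its residual $g_U=T_\tau U-U$ is at most a small multiple of $\tau/H$, then $V^\tau(s)$ can be estimated to any desired accuracy.

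The second-order smoothness of $T_\tau$ has been used for sampling-based planning by Grill et al. [14], and for local convergence of policy iteration by Cen et al. [6]. Nested estimators for smoothed MDPs are also studied in [20]. Our contraction argument is modeled on Tevzadze's treatment of quadratic backward stochastic differential equations [23]. It rests on a total variance bound of the kind used in [2].

Let $\mu$ be the randomized policy with $\mu(a\mid s)\propto\exp(Q_a[U](s)/\tau)$. Let $P$ be its transition operator, and let $G=\sum_{i\ge0}\beta^iP^i$. Define

$$\Phi(f)(s)=\tau\ln\Big(\sum_a\mu(a\mid s)\,e^{\beta P_af(s)/\tau}\Big)-\beta Pf(s).$$

Then $\Phi(0)=0$, the map $\Phi$ is 2-Lipschitz in the maximum norm, and

$$T_\tau(U+f)=U+g_U+\beta Pf+\Phi(f).\tag{3}$$

We use the norm $\|g\|_*=\big\|\,G|g|\,\big\|$. It satisfies $\|g\|\le\|g\|_*\le H\|g\|$ and $\|Gg\|\le\|g\|_*$. Let $\sigma(f)(s)$ be the standard deviation of $\beta P_af(s)$ when $a$ is drawn from $\mu(\cdot\mid s)$.

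**Lemma 3.3** *For every $g$, $\ \|G(\sigma(Gg)^2)\|\le2\|g\|_*^2$.*

**Proof** Put $f=Gg$, so that $\beta Pf=f-g$. By Jensen's inequality,

$$\sigma(f)^2\le\beta^2P(f^2)-(f-g)^2\le\beta P(f^2)-f^2+2fg .$$

Apply the positive operator $G$. Since $G(\beta P(f^2)-f^2)=-f^2\le0$, we obtain $G(\sigma(f)^2)\le2\|f\|\,G|g|\le2\|g\|_*^2$. ■

**Lemma 3.4** *If $\|g\|_*,\|g'\|_*\le B\le\tau/4$, then*

$$\|\Phi(Gg)-\Phi(Gg')\|_*\le\frac{4B}{\tau}\|g-g'\|_* .$$

**Proof** Fix $s$ and take expectations over $a\sim\mu(\cdot\mid s)$. The derivative of $u\mapsto\tau\ln\mathbb E\,e^{u/\tau}-\mathbb E\,u$ in direction $w$ is $\operatorname{Cov}(e^{u/\tau},w)/\mathbb E\,e^{u/\tau}$.

Suppose that every $|u_a|\le\tau/4$. The denominator is then at least $e^{-1/4}$, and $\operatorname{sd}(e^{u/\tau})\le e^{1/4}\operatorname{sd}(u)/\tau$. So the derivative is at most $2\operatorname{sd}(u)\operatorname{sd}(w)/\tau$ in absolute value.

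Let $g_y=yg+(1-y)g'$ for $y\in[0,1]$. Since $\|Gg_y\|\le B\le\tau/4$, we have at every state

$$|\Phi(Gg)-\Phi(Gg')|\le\frac2\tau\int_0^1\sigma(Gg_y)\,\sigma(G(g-g'))\,dy .$$

Apply $G$. By the Cauchy–Schwarz inequality and Lemma 3.3, $G$ applied to the integrand is at most $2B\|g-g'\|_*$. ■

For an accuracy $\varepsilon$ and an integer $k\ge1$, define

$$\theta(\eta)=32H\eta\,(8H\eta/\varepsilon)^{1/k}.$$

**Theorem 3.5** *Suppose that $\varepsilon\le\eta$, $\|T_\tau U-U\|\le\eta$ and $\tau\ge\theta(\eta)$. For any state $s$, we can estimate $V^\tau(s)$ to within $\varepsilon$, with probability at least $1-p$, using*

$$\big(NH(\eta/\varepsilon)\log(2k/p)\big)^{O(k)}$$

*operations and evaluations of $U$.*

**Proof** Put $B=4H\eta$ and $\kappa=4B/\tau$. The hypothesis on $\tau$ gives $B\le\tau/8$, $\kappa\le1/2$ and $\kappa^kB\le\varepsilon/2$.

Let $\Psi(g)=g_U+\Phi(Gg)$. By Lemma 3.4, $\Psi$ is $\kappa$-Lipschitz on the ball $\|g\|_*\le B$, and on that ball

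$$\|\Psi(g)\|_*\le H\eta+\kappa B\le3B/4.$$

So $\Psi$ has a fixed point $g^*$ in the ball. Since $Gg^*=g^*+\beta PGg^*$, equation (3) shows that $U+Gg^*$ is fixed by $T_\tau$. Hence $V^\tau=U+Gg^*$.

We approximate the iteration of $\Psi$ by simulation. Let $g_0=f_0=0$, and for $j=1,\dots,k$ let

$$g_j=g_U+\Phi(f_{j-1}).$$

Let $f_j(s)$ be the average of $\sum_{i<L}\beta^ig_j(s_i)$ over $M$ trajectories $s=s_0,s_1,\dots$ of $\mu$. The trajectories are drawn independently for each pair $(j,s)$.

Put $\xi=\varepsilon/(10H)$. Assume inductively that $g_{j-1}$ is in the ball and that $\|f_{j-1}-Gg_{j-1}\|\le\xi$. Then

$$\|g_j-\Psi(g_{j-1})\|_*\le2H\xi=\varepsilon/5\le B/4 .$$

So $g_j$ is in the ball, and

$$\|g_j-g^*\|_*\le\kappa\|g_{j-1}-g^*\|_*+\varepsilon/5.\tag{4}$$

In particular $\|g_j\|\le B$, so each simulated sum lies in $[-HB,HB]$.

Take $L=\lceil H\ln(3HB/\xi)\rceil$, which makes the truncation error at most $\xi/3$. Take $M=O\big((HB/\xi)^2(n+\log(2k/p))\big)$. By Hoeffding's inequality and a union bound, the sampling error is at most $\xi/3$ at all $2^n$ states, except with probability $p/k$. The remaining $\xi/3$ allows the exponentials, logarithms and sampling probabilities to be computed with polynomially many bits. Thus $\|f_j-Gg_j\|\le\xi$, and the induction continues.

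With probability at least $1-p$, all $k$ steps succeed, and (4) gives

$$\|U+f_k-V^\tau\|\le\kappa^kB+2\varepsilon/5+\xi\le\varepsilon .$$

The functions $f_j$ are never tabulated. We compute their values on demand and store them. One value of $f_j$ requires at most $MLmb$ values of $f_{j-1}$, which gives the stated cost. ■

## 4 Planning with an Unknown Abstraction

Theorem 3.5 gives accurate values at individual states. To lower the temperature we need a new function $U$ that has small residual at all states and is cheap to evaluate. We obtain it by learning.

### 4.1 Building Trees from Corrections

A *learner* maintains a tree $h$. A *correction* is a pair $(s,v)$ with $|h(s)-v|>4\varepsilon$. On receiving one, the learner either revises $h$ or gives up. The following is a real-valued version of Simon's theorem on learning trees of bounded rank [21].

**Lemma 4.1** *There is a learner whose trees have rank at most $r$, with the following properties.*

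*(a) It gives up after at most $M_r=2\big((2n+1)(n+1)\big)^r$ corrections.*

*(b) It does not give up as long as some tree $W$ of rank at most $r$ satisfies $|W(s)-v|\le2\varepsilon$ for all corrections $(s,v)$ received.*

*(c) Each revision takes $(n+1)^{O(r+1)}$ operations.*

**Proof** For $r=0$, start with $h=0$, set $h=v$ on the first correction, and give up on the second. The two values received differ by more than $4\varepsilon$, so no constant is within $2\varepsilon$ of both.

For $r\ge1$, call the $2n$ literals and *true* the *conditions*. Each condition has a *level*, initially 1, and its own learner of rank $r-1$. Order the conditions by increasing level, breaking ties in a fixed way. The first condition true at $s$ is *responsible* for $s$. Its learner supplies $h(s)$ and receives any correction at $s$.

When that learner gives up, it is restarted and the level of its condition rises by one. A condition whose level exceeds $n+1$ is dropped. The whole learner gives up when *true* is dropped.

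The ordered list can be cut off at *true* or at the first literal that completes a complementary pair, whichever comes first. So $h$ has rank at most $r$. Each condition absorbs at most $(n+1)M_{r-1}$ corrections, which proves (a). Part (c) is immediate.

For (b), let $W$ be the list $(\lambda_1,W_1),\dots,(\lambda_j,W_j)$. We claim that the level of $\lambda_i$ never exceeds $i$. Assume this for all smaller indices. While $\lambda_i$ is at level $i$, it comes after $\lambda_1,\dots,\lambda_{i-1}$ in the order. Hence $W=W_i$ at every state for which it is responsible. Its learner was started afresh on reaching level $i$, so by induction on $r$ that learner never gives up. This proves the claim. In particular, $\lambda_j=\textit{true}$ is never dropped. ■

### 4.2 Checking the Local Equations

Suppose that we have a tree $h_I$ for each group $I$. Substitute these trees for the functions $F_I^\tau$ in (2). The *defect* of an equation at a state is the absolute difference between its two sides. The next lemma is where the STRIPS representation is essential.

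**Lemma 4.2** *Let each $h_I$ have rank at most $r$, where $r\ge1$. With $N^{O(br)}$ operations we can either find an equation and a state with defect greater than $10\varepsilon$, or establish that*

$$\|T_\tau h_{\mathcal A}-h_{\mathcal A}\|\le11(\ell+1)\varepsilon.\tag{5}$$

**Proof** For a term $c$ and an effect $E$, consider the set $\{s:E(s)\in c\}$. It is empty if $E$ contradicts $c$. Otherwise it is the term obtained by deleting the literals of $E$ from $c$.

To check the equation for action $a$, enumerate all choices of:

- a reward discriminant;
- a discriminant of $a$;
- a leaf of $h_{\{a\}}$; and
- for each of the at most $b$ effects $E_j$, a leaf of $h_{\mathcal A}$ that is to contain $E_j(s)$.

There are at most $N^2(n+1)^{r(b+1)}$ choices. The states compatible with a choice are described by a conjunction of literals, and the defect is constant on them. The equation for a larger group is handled in the same way, using triples of leaves.

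For each consistent conjunction, compute the defect to within $\varepsilon/4$. If a computed value exceeds $10.5\varepsilon$, return a state satisfying that conjunction. Otherwise all defects are at most $11\varepsilon$. Induction on $i$, using the Lipschitz property, then shows that for every group of size $2^i$,

$$\big\|h_I-\operatorname{smax}_\tau\big((Q_a[h_{\mathcal A}])_{a\in I}\big)\big\|\le11(i+1)\varepsilon .$$

The case $I=\mathcal A$ is (5). ■

A large defect shows that one of several values is wrong, but not which one. The same ambiguity arises when learning program invariants [12], and Feldman et al. [10] overcome it there with a satisfiability oracle and a condition on the invariant's boundary. We resolve it with Theorem 3.5.

### 4.3 The Algorithm and its Error Bound

The planner is shown in Figure 1. Its parameters are a rank $1\le r\le n$, an accuracy $\varepsilon\le1$ that is a power of two, and an integer $1\le k\le\lceil\log_2(H\ell)\rceil$. Alternating a self-reduction with learning, so that the depth of recursion never accumulates, is a device known from complexity theory [18].

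> 1. Let $\eta=12(\ell+1)\varepsilon$ and $J=\lceil256H^2/\varepsilon^2\rceil$. Let $\tau_0$ be a multiple of $\varepsilon$ in $[\theta(\eta),2\theta(\eta)]$. Set $U=0$.
> 2. For $j=J,J-1,\dots,0$, with $\tau=\tau_0+j\varepsilon$:
>
>    (a) Start a new learner of rank $r$ for each group $I$, and call its tree $h_I$.
>
>    (b) Run the check of Lemma 4.2. If it establishes (5), set $U=h_{\mathcal A}$ and go to the next $j$.
>
>    (c) Otherwise, for each value $h_I(t)$ occurring in the violated equation, estimate $F_I^\tau(t)$ to within $\varepsilon$, using Theorem 3.5 with the function $U$.
>
>    (d) If some estimate $v$ has $|h_I(t)-v|>4\varepsilon$, give the correction $(t,v)$ to the learner for $I$ and return to (b). If there is no such estimate, or if the learner gives up, report failure.
> 3. Return $U$ and a policy $\pi$ that is greedy for $U$.

Figure 1: Planning with an unknown abstraction

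**Theorem 4.3** *The algorithm of Figure 1 runs in time $(NH/\varepsilon)^{O(br+k)}$. On any problem, any policy that it returns satisfies*

$$\|V^*-V_\pi\|\le H(2\eta+\tau_0\ln m)=O\big((H\ell)^{2+1/k}\,\varepsilon\big).$$

*If the problem is $(r,\varepsilon)$-compressible, it returns a policy with probability at least $3/4$. All implied constants are absolute.*

**Proof** *Loss.* A returned $U$ has passed the deterministic check (5) at temperature $\tau_0$. Proposition 3.2 gives the first bound. The second follows from $\eta\le24\ell\varepsilon$ and $\tau_0\le64H\eta(192H\ell)^{1/k}$.

*Theorem 3.5 applies at every stage.* At the first stage $U=0$, so $\|T_\tau U-U\|=\|R\|\le1$, and $\tau\ge256H^2/\varepsilon\ge\theta(1)$. At any later stage, $U$ satisfies (5) at temperature $\tau+\varepsilon$. By (1),

$$\|T_\tau U-U\|\le11(\ell+1)\varepsilon+\varepsilon\ln m\le\eta,$$

and $\tau\ge\theta(\eta)$.

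To estimate $F_I^\tau(t)$, we estimate $V^\tau$ to within $\varepsilon$ at the at most $mb$ successors of $t$, and substitute in the definition of $F_I^\tau$. The resulting error is at most $\beta\varepsilon$. This leaves $(1-\beta)\varepsilon$ for rounding the estimate to a rational in $[0,H]$ of polynomial length.

*Time.* By Lemma 4.1(a), each stage executes step (c) at most $2mM_r$ times. So Theorem 3.5 is invoked at most

$$Z=(J+1)\cdot2mM_r\cdot(b+3)\,mb$$

times. We use $p=1/(4Z)$ in each invocation, so that $\log(1/p)$ is polynomial in $N$ and $\log(H/\varepsilon)$. The time bound follows from Theorem 3.5 and Lemmas 4.1 and 4.2.

*Success.* With probability at least $3/4$, every estimate is accurate. Assume that this happens.

Consider an equation with defect greater than $10\varepsilon$. The functions $F_I^\tau$ satisfy it exactly, and each side is 1-Lipschitz in the values that it uses. So one of these values has $|h_I(t)-F_I^\tau(t)|>5\varepsilon$. Its estimate $v$ satisfies $|h_I(t)-v|>4\varepsilon$. Thus step (d) always finds a correction.

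Every correction given to the learner for $I$ is within $\varepsilon$ of $F_I^\tau$. By compressibility, all the corrections it receives during one stage are within $2\varepsilon$ of a single tree of rank at most $r$. By Lemma 4.1(b), no learner gives up. Every stage therefore ends in step (b). ■

Taking $k=\lceil\log_2(H\ell)\rceil$ and applying Proposition 3.1 gives our main result.

**Theorem 4.4** *Suppose that a problem has a tree abstraction of size $K\ge 2$ and error at most $\varepsilon\le 1$. Then, without access to the abstraction, a policy with loss*

$$O\!\left(\frac{\varepsilon\log^2m}{(1-\beta)^2}\right)$$

*can be computed with probability at least $3/4$ in time $(NH/\varepsilon)^{O(b\log K+\log(H\log m))}$. For an arbitrary abstraction of size $K$, the same holds with $\log^2K$ in place of $\log K$.*

Neither $K$ nor $\varepsilon$ has to be known. We can interleave runs for all pairs $(r,\varepsilon=2^{-i})$, give each a share of the time proportional to $(r(i+1))^{-2}$, and restart those that fail. Every returned bound is correct, so we keep the policy with the best one. This anytime planner competes with all abstractions at once, with polynomial overhead.

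If $b$ is bounded and the abstraction's tree has bounded rank, as a decision list does, then taking $k$ constant in Theorem 4.3 gives polynomial time.

## 5 Lossless Abstractions

When the abstraction is lossless, we can remove the loss, the dependence on $H$ and the restriction on $b$. Partition refinement finds the minimal model in few splitting steps [13]. The difficulty noted in [7] is that each step manipulates logical formulas, which is NP-hard in general. We avoid formulas by using weighted automata, which Beimel et al. [3] used to learn decision trees and disjoint unions of terms.

A *product* represents a function as $f(s)=A_1(s_1)A_2(s_2)\cdots A_n(s_n)$. The $A_i(0)$ and $A_i(1)$ are rational matrices, with rows at $i=1$ and columns at $i=n$. The *width* is the largest dimension of these matrices. The indicator of a term has width 1. Widths add under addition of functions, by direct sums, and multiply under multiplication, by Kronecker products. To form $f\circ E$, replace both matrices of each atom set by $E$ with the matrix for the assigned value.

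The next lemma is standard for weighted automata [3, 11]. We include a proof in order to control the lengths of the numbers.

**Lemma 5.1** *Given a product for $f$, the following can be done in polynomial time.*

*(a) Find a state with $f(s)\ne0$, or determine that there is none.*

*(b) If $f$ is a linear combination of $K$ term indicators and its values have length at most $L$, compute a product for $f$ whose total length is polynomial in $n$, $K$ and $L$.*

**Proof** (a) The sum $\sum_sf(s)^2$ is the ordered product of the matrices $A_i(0)\otimes A_i(0)+A_i(1)\otimes A_i(1)$. If it is positive, fix the atoms one at a time, keeping the restricted sum positive.

(b) Assume $f\neq0$. Let $C_i$ be the matrix of values of $f$ whose rows are indexed by prefixes of length $i$ and whose columns are indexed by suffixes. Each term contributes a matrix of rank one, so $C_i$ has rank at most $K$.

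Working from left to right, find prefixes whose vectors $A_1(s_1)\cdots A_i(s_i)$ span all such vectors. To do so, extend the previous set of prefixes by one bit and discard dependent vectors. Find spanning suffixes in the same way. The corresponding submatrix of $C_i$ has the same rank as $C_i$. Choose within it a nonsingular submatrix $C_i[X_i,Y_i]$ of that rank.

Let $X_0$ consist of the empty prefix, and let $Xc$ denote $X$ with the bit $c$ appended to each element. Set

$$A_i'(c)=C_i[X_{i-1}c,\,Y_i]\;C_i[X_i,Y_i]^{-1}\quad(i<n),$$

and let $A_n'(c)$ be the column of values of $f$ on $X_{n-1}c$. The rows $X_i$ span $C_i$, so

$$C_i[X_{i-1}c,\,\cdot\,]=A_i'(c)\,C_i[X_i,\,\cdot\,].$$

Applying this identity for $i=1,\dots,n-1$ shows that the new product represents $f$. Each of its matrices is obtained from $O(K^2)$ values of $f$ by at most one inversion and one multiplication. ■

**Theorem 5.2** *If a problem has a lossless abstraction of size $K$, then an optimal policy and $V^*$ can be computed exactly, without access to the abstraction, in deterministic time polynomial in $N$ and $K$.*

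**Proof** Call a function *admissible* if it is constant on the clusters of the unknown abstraction. An admissible function takes at most $K$ values and is a combination of $K$ term indicators. The admissible functions are closed under sums and products. Because the abstraction is lossless, they include $R$ and are closed under each $P_a$.

We represent admissible functions by products and apply Lemma 5.1(b) after each of these operations. In particular, a product for $P_af$ is obtained from

$$P_af=\sum_d\sum_jp_j^d\,\mathbf 1_d\cdot(f\circ E_j^d),$$

where $d$ ranges over the discriminants of $a$.

We can find the level sets of an admissible $f$ as follows. Having found values $v_1,\dots,v_i$, apply Lemma 5.1(a) to $\prod_{j\le i}(f-v_j)$. This either finds a new value or shows that there is none. Once all values are known, the indicator of $\{f=v_i\}$ is $\prod_{j\ne i}(f-v_j)/(v_i-v_j)$. All the partial products are admissible.

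Start with the partition into level sets of $R$. For each block $D$ and action $a$, intersect the current blocks with the level sets of $P_a\mathbf 1_D$, discarding empty intersections. Repeat until nothing changes. Every block has an admissible indicator, so there are at most $K$ blocks and at most $K-1$ proper refinements.

The values of $P_a\mathbf 1_D$ are sums of input probabilities, and each product above has at most $K$ factors. So all values have polynomial length, and the whole computation takes polynomial time.

At the end, $R$ and every $P_a\mathbf 1_D$ are constant on each block. They define an MDP with at most $K$ states, which we solve by linear programming. Its optimal value function, lifted to $\mathcal S$, satisfies the Bellman equation, and its lifted policy is greedy. The block containing a given state is found by evaluating the indicators. ■

## 6 Limits of the Approach

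We give three lower bounds, all based on one construction. There are atoms $x_1,\dots,x_v$, a binary counter that starts at 0, and two deterministic actions $a_0,a_1$. When the counter is $i<v$, action $a_c$ sets $x_{i+1}=c$ and increments the counter, with no reward. At larger counter values the two actions coincide. Unused counter values are absorbing and have no reward.

Fix $z\in\{0,1\}^v$. A state with counter $i$ *agrees* if its first $\min(i,v)$ atoms match $z$. The *basic partition* classifies states by their counter and by whether they agree. It is given by a tree with at most $v+1$ leaves per counter value.

The first bound shows that the planner must read the description.

**Proposition 6.1** *There are problems with $H=2v$ and lossless tree abstractions of size $O(v^2)$ on which a planner that can only query rewards and successors needs $\Omega(2^v)$ queries to achieve loss at most $H/4$ with probability $1/2$.*

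**Proof** Make counter value $v$ absorbing, with reward 1 if $x=z$ and 0 otherwise. The basic partition is lossless. The optimal value at the start is $\beta^vH\ge H/2$, so a policy with loss at most $H/4$ writes $z$ with probability at least $1/2$. Choose $z$ uniformly. Each query, including any made while executing the policy, tests at most one candidate for $z$. ■

For the other two bounds we assume that NP does not have randomized quasi-polynomial-time algorithms. By the reduction of Valiant and Vazirani [24], no such algorithm can then find, with constant probability, the solution $z$ of a uniquely satisfiable CNF formula. Let the formula have $v$ variables and $q$ clauses. Call a randomized planner *efficient* if it succeeds with constant probability, and both it and its policy run in time quasi-polynomial in $N$ and $H$.

The second bound shows that our results do not extend to actions with many unexpanded aspects, or to two-stage Bayes nets with tree-structured tables.

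**Proposition 6.2** *If actions may have arbitrarily many aspects, no efficient planner achieves loss $H/4$ on all problems that have lossless tree abstractions of polynomial size.*

**Proof** At counter value $v$, one aspect for each clause $j$ sets a new atom $y_j$ to the truth value of that clause. One more aspect increments the counter. Counter value $v+1$ is absorbing, with reward 1 exactly when all the $y_j$ are true.

Use the basic partition, except that states with counter $v+1$ are classified by whether all the $y_j$ are true. Since $z$ is the only solution, this is a lossless tree abstraction of polynomial size. With $H=2(v+1)$, a policy with loss at most $H/4$ writes $z$ with probability at least $1/2$. ■

The third bound shows that, under the hypothesis of Theorem 4.3, the loss must exceed $\varepsilon$ by a power of $H$.

**Proposition 6.3** *For any fixed $c>0$, no efficient planner achieves loss $H^{1-c}$ on all $(O(\log N),1)$-compressible problems, even with $b=1$ and $m=2$.*

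**Proof** Let the counter values $v,\dots,v+q-1$ test the clauses in cyclic order, each with reward $1/q$. A failed test sends the counter to an absorbing value with no reward.

From a state that does not agree, every policy earns at most 1, so $0\le F_I^\tau\le V^*\le1$ there. At a state that agrees, $F_I^\tau$ depends only on the counter, because the remaining atoms are overwritten before they are read. So each $F_I^\tau$ is within 1 of a function of the basic partition. By Lemma 2.1 the problem is $(O(\log N),1)$-compressible.

Choose $H\ge2v$, polynomial in $v$ and $q$, such that $H^{1-c}+1\le H/(4q)$. The optimal value at the start is at least $\beta^vH/q\ge H/(2q)$. A policy that writes $z$ with probability $p$ earns at most $pH/q+1$. Loss at most $H^{1-c}$ therefore forces $p\ge1/4$. ■

## 7 Concluding Remarks

### 7.1 Summary

The circularity described in [8] is that good abstractions are recognized by means of values, while values are computed by means of abstractions. Smoothing breaks this circle. A tree that is roughly right at one temperature gives accurate values at the next, and those values determine a new tree. As a result, probabilistic STRIPS planning with bounded branching is quasi-polynomial in the size of the best inexact abstraction, up to a factor in the loss that depends only on the horizon and the number of actions. It is polynomial in the size of the best lossless abstraction.

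### 7.2 Future Directions

Theorem 4.4 does not recover the loss $2\gamma$ that is available when the abstraction is known. For compressible problems, Theorem 4.3 and Proposition 6.3 place the exponent of $H$ in the extra factor between 1 and 2. That lower bound does not apply under the stronger hypothesis of Definition 2.1, where a constant factor may be possible. We also do not know whether the running time can be made polynomial for inexact abstractions, or whether it suffices that $V^*$ alone be close to a small tree.

The algorithm of Figure 1 is designed for analysis, and we have not tested it. Its division of labor may still be useful in practice. The symbolic check certifies the result however the corrections are obtained, so the nested simulations could be replaced by cheaper local search, such as that of [8] or [16], without weakening the reported bound.
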